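# No Fixed Linear Schedule Is Optimal Both With and Without Average Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth nonconvex problems with bounded variance, stochastic recursive momentum (STORM) reaches expected gradient norm $O(T^{-1/3})$ under average smoothness. It was recently shown to reach $O(T^{-1/4})$ without that assumption, after a change of parameters. We prove that the change cannot be avoided. Consider any method whose $T$ queries are fixed linear combinations of earlier gradients, with arbitrary coefficients, arbitrary sample reuse, and random output weights independent of the data. If its dimension-free worst-case rate under average smoothness is $O(T^{-\alpha})$ with $\alpha>0$, then its rate without average smoothness is $\Omega(T^{\alpha-1/2})$. In particular, $T^{-1/3}$ in one setting forces $T^{-1/6}$ in the other. The proof uses Brouwer's theorem to select a hard initial point. We prove the same bound for randomly drawn linear schedules that reduce, on exact gradients, to gradient descent with stepsizes at most $1/L$. A dyadic estimator attains both rates for every $\alpha\in[1/4,1/3]$, without logarithmic factors.

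## 1 Introduction

We study the search for an approximate stationary point of an $L$-smooth function $F:\mathbb R^d\to\mathbb R$, given an unbiased gradient oracle $g(x,\xi)$ with variance at most $\sigma^2$. The error of an output $\hat x$ is $\mathbb E\|\nabla F(\hat x)\|$, and $T$ counts gradient evaluations.

The optimal error has order $T^{-1/4}$. It improves to $T^{-1/3}$ when the oracle is *average smooth*, that is, Lipschitz in mean square (Ghadimi & Lan, 2013; Fang et al., 2018; Arjevani et al., 2023). Jiang et al. (2026a) obtain both rates from the STORM recursion of Cutkosky & Orabona (2019):

$$
x_{t+1}=x_t-\eta_td_t,\qquad d_{t+1}=g(x_{t+1},\xi_{t+1})+(1-a_{t+1})\bigl(d_t-g(x_t,\xi_{t+1})\bigr).
$$

Their Theorem 1 takes $\eta_t\asymp T^{-1/3}$ and $a_t\asymp t^{-2/3}$. Their Theorem 3 drops average smoothness and takes $\eta_t\asymp T^{-1/2}$ with constant $a_t$.

The user must therefore decide in advance whether average smoothness holds. A natural improvement would be one schedule that gives $T^{-1/3}$ when it holds and $T^{-1/4}$ when it fails. Known minimax bounds do not exclude this, since they treat each setting separately. We show that no such schedule exists, even if STORM is replaced by any other linear recursion with fixed coefficients.

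- **For fixed linear schedules**, the two worst-case errors have product $\Omega(\sigma\sqrt{L\Delta/T})$, where $\Delta$ bounds the initial gap. This holds once the error under average smoothness is below a small multiple of $\sqrt{L\Delta}$. The loss occurs even on a quadratic with condition number one.
- **For random linear schedules**, the same bound holds if the method reduces to gradient descent with stepsizes at most $1/L$ on exact gradients. This covers a random stopping time followed by a large-batch phase.
- **For the matching upper bound**, one method belonging to both classes attains every point of the trade-off between $(T^{-1/4},T^{-1/4})$ and $(T^{-1/3},T^{-1/6})$.

Table 1 collects these results.

**Table 1.** Worst-case expected gradient norm when the same method and parameters are used in both settings. AS denotes average smoothness, and $1/4\le\alpha\le1/3$.

| Method | With AS | Without AS | Result |
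|---|---|---|---|
| Any fixed linear schedule | if $O(T^{-\alpha})$ | then $\Omega(T^{\alpha-1/2})$ | Theorem 1 |
| Any random estimator schedule, $\eta_t\le1/L$ | if $O(T^{-\alpha})$ | then $\Omega(T^{\alpha-1/2})$ | Theorem 3 |
| Dyadic estimator | $O(T^{-\alpha})$ | $O(T^{\alpha-1/2})$ | Theorem 4 |
| Two runs and one comparison (nonlinear) | $O(T^{-1/3})$ | $O(T^{-1/4})$ | Section 5.2 |

## 2 Related work

**Lower bounds for nonconvex objectives.** Arjevani et al. (2023) prove the separate complexities $\Omega(\varepsilon^{-4})$ and $\Omega(\varepsilon^{-3})$ for all algorithms. Our bound covers fewer algorithms but is polynomially larger for the joint problem. For example, error $\varepsilon$ with average smoothness and error $\varepsilon^{3/4}$ without it each cost $\Theta(\varepsilon^{-3})$. A fixed linear schedule needs $\Theta(\varepsilon^{-7/2})$ for both. Our smooth cell indicators and Bernoulli oracles are modeled on theirs.

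The closest earlier work on restricted methods is that of Drori & Shamir (2020), who give lower bounds for SGD with general stepsizes and aggregation. The idea of letting noise carry fresh coordinates up small steps of the objective, used in Theorem 3, comes from their construction. Classes of methods with fixed coefficients go back to Drori & Teboulle (2014) and Arjevani & Shamir (2016).

**Variance reduction.** SARAH (Nguyen et al., 2017), SPIDER (Fang et al., 2018), and PAGE (Li et al., 2021) use linear estimators built from gradient differences. The estimator in Section 5 has the nested form of Zhou et al. (2020) and the tree form of Asi et al. (2021) and Arora et al. (2023). What we add is a choice of batch sizes that controls it in both settings at once.

**Adaptivity and its limits.** Adaptive variants of STORM set parameters from observed gradients (Levy et al., 2021; Jiang et al., 2024), and Jiang et al. (2026b) study adaptive variance reduction across smoothness and noise conditions. Methods with such feedback lie outside our classes. Other obstructions to simultaneous optimality are known for unknown parameters in convex optimization (Carmon & Hinder, 2024), and for the deterministic and stochastic terms in monotone inclusions (Lee & Kim, 2026).

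## 3 Assumptions

Fix $L,\Delta,\sigma>0$ and $\mathcal L\ge L$.

**Assumption 1 (Standard smoothness).** $\nabla F$ is $L$-Lipschitz, and $F(x_0)-\inf F\le\Delta$.

**Assumption 2 (Stochastic oracle).** The samples $\xi_i$ are i.i.d. For every $x$, $\mathbb E\,g(x,\xi)=\nabla F(x)$ and $\mathbb E\|g(x,\xi)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 3 (Average smoothness).** For all $x,x'$, $\mathbb E\|g(x,\xi)-g(x',\xi)\|^2\le\mathcal L^2\|x-x'\|^2$.

For a given method, let $\mathcal E_{\rm BV}$ be the supremum of $\mathbb E\|\nabla F(\hat x)\|$ over all dimensions and all $(F,x_0,g)$ satisfying Assumptions 1 and 2. Define $\mathcal E_{\rm AS}$ by also imposing Assumption 3, and $\mathcal E_0$ by imposing $g=\nabla F$. Then

$$
\mathcal E_0\le\mathcal E_{\rm AS}\le\mathcal E_{\rm BV}.
$$

We consider two classes of methods. Their parameters may depend on $T,L,\mathcal L,\Delta,\sigma$, but not otherwise on the instance.

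**Definition 1 (Fixed linear schedule).** For deterministic real numbers $h_{t,s}$, the method computes

$$
x_t=x_0-\sum_{s=1}^{t-1}h_{t,s}g_s,\qquad g_t=g(x_t,\xi_{i_t})\quad(1\le t\le T),\qquad \hat x=x_0-\sum_{s=1}^Tc_sg_s .
$$

The sample labels $(i_t)$ and output weights $c\in\mathbb R^T$ may have any joint law independent of the samples.

This class contains STORM with any deterministic $(\eta_t,a_t)$ and any batch sizes. It also contains SARAH, heavy-ball and Nesterov momentum, and extragradient methods with deterministic parameters. The output may be a random iterate or a weighted average. Coefficients may be negative or arbitrarily large.

**Definition 2 (Random estimator schedule).** Independently of the samples, the method draws an integer $K\ge0$, stepsizes $\eta_t\in[0,1/L]$, and real weights $w_{t,s,i}$ for $0\le s\le t<K$, subject to

$$
\sum_iw_{t,s,i}=\mathbf 1\{s=t\}.\tag{1}
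$$

It runs $x_{t+1}=x_t-\eta_td_t$ with $d_t=\sum_{s\le t}\sum_iw_{t,s,i}\,g(x_s,\xi_i)$ and returns $\hat x=x_K$. A pair $(s,i)$ is *evaluated* if some $w_{t,s,i}$ is nonzero. At most $T$ pairs are evaluated.

Condition (1) makes $d_t=\nabla F(x_t)$ on exact gradients. With stepsizes at most $1/L$, this class contains PAGE, and STORM with randomly drawn parameters and batch sizes. Neither class contains normalized, clipped, or AdaGrad-type updates.

## 4 Lower Bounds

### 4.1 Fixed Linear Schedules

We first show that fast convergence on exact gradients forces sensitivity to noise.

**Theorem 1.** *For every fixed linear schedule with $T$ evaluations and every integer $N\ge1$,*

$$
\mathcal E_0\le\frac1{260}\sqrt{\frac{L\Delta}N}\qquad\Longrightarrow\qquad\mathcal E_{\rm BV}\ge\frac{\sigma}{15}\sqrt{\frac NT}.
$$

**Remark.** If $\mathcal E_{\rm AS}=O(T^{-\alpha})$ with $\alpha>0$, take $N\asymp T^{2\alpha}$ to obtain $\mathcal E_{\rm BV}=\Omega(T^{\alpha-1/2})$. Every gain over the exponent $1/4$ in one setting thus causes an equal loss in the other. The hypothesis involves only exact gradients, so replacing average smoothness by samplewise smoothness does not help. The noise in the proof is bounded by $\sigma$ surely.

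**Core of the analysis.** With arbitrary coefficients, we cannot compute the trajectory. We use two properties instead. The output is continuous in $x_0$, and a coordinate does not move if its partial derivative always vanishes.

We build an objective whose approximate stationary points lie near the vertices of a cube $[0,1]^N$, in its first $N$ coordinates. The hyperplanes bounding the cube are invariant. We group the vertices into cells by the position of their first zero. Brouwer's theorem then gives an initial point from which the output falls in each cell with probability at most $1/N$. The queries do not depend on the output weights, so the cell of the output typically contains $O(T/N)$ queries.

Each cell also has a quadratic coordinate whose minimizer is displaced only inside that cell. An accurate output must follow this displacement, so those few gradients have constant total influence on it. By linearity, noise attached to the same gradients produces an error of order $\sigma\sqrt{N/T}$.

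The nonconvex coordinates serve only to label the queries, and a noisy oracle can imitate them at a very small scale. This gives a consequence for convex objectives.

**Corollary 2.** *Suppose a fixed linear schedule satisfies the hypothesis of Theorem 1. Let $Q(x)=\frac L4\|x\|^2$ on $\mathbb R^{2N+2}$. For every $R>0$ there are an initial point with $\|x_0\|\le R$ and an oracle satisfying Assumption 2 such that*

$$
\mathbb E\,Q(\hat x)\ge\frac{\sigma^2N}{3600\,LT}.
$$

**Remark.** Without average smoothness, Jiang et al. (2026a) prove function gaps $O(T^{-1/2})$ for convex objectives and $O(T^{-1})$ for strongly convex objectives. A fixed schedule with nonconvex rate $T^{-1/3}$ has worst-case gap $\Omega(T^{-1/3})$ on $Q$, so it attains neither. A fixed schedule with nonconvex rate $T^{-1/4}$ cannot attain the second.

### 4.2 Random Estimator Schedules

A random schedule can evade the counting argument above. It can move quickly, stop at a random time, and spend half its budget on accurate steps near the stopping point. For the methods of Definition 2, the trade-off holds nevertheless.

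**Theorem 3.** *For every random estimator schedule with at most $T$ evaluations and every integer $N\ge1$,*

$$
\mathcal E_0\le\frac14\sqrt{\frac{L\Delta}N}\qquad\Longrightarrow\qquad\mathcal E_{\rm BV}\ge\frac{\sigma}{700}\sqrt{\frac NT}.
$$

**Core of the analysis.** The hypothesis forces $L\sum_t\eta_t\asymp M$ for some $M\ge N$, with sufficient probability. Divide the run into $M$ stages, most of which receive $O(T/M)$ evaluations. During such a stage, an unbiased oracle can usually conceal a gradient error of size $\rho\asymp\sigma\sqrt{M/T}$. It uses this error to push a fresh coordinate uphill onto a plateau. Together these coordinates raise the objective by order $M\rho^2/L$. That height supports a slope of order $\rho$ which the method cannot finish descending, however large its final batches are.

## 5 Upper Bounds

### 5.1 A Matching Schedule

Let $\varepsilon_1$ and $\varepsilon_2$ be the target errors with and without average smoothness, and assume

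$$
0<\varepsilon_1\le\varepsilon_2,\qquad\varepsilon_2^2\le\min\{\sigma\varepsilon_1L/\mathcal L,\;L\Delta\}.\tag{2}
$$

Put $b=\sigma^2/\varepsilon_2^2$, and let $q$ be the largest power of two not exceeding $\varepsilon_2^2/\varepsilon_1^2$. Set

$$
\eta=\frac1{2L},\qquad N=\Bigl\lceil\frac{16L\Delta}{\varepsilon_1^2}\Bigr\rceil,\qquad B=\lceil8bq\rceil,\qquad b_j=\Bigl\lceil28b\,2^{j/2}+\frac{2b\,2^{3j/2}}{\sqrt q}\Bigr\rceil .
$$

For $t=0,\dots,N-1$, update $x_{t+1}=x_t-\eta d_t$, where $d_t$ is formed from fresh samples as follows.

- If $q$ divides $t$, then $d_t$ is the average of $B$ gradients at $x_t$.
- Otherwise, let $2^j$ be the largest power of two dividing $t$, and call $j$ the *level* of $t$. Set

$$
d_t=d_{t-2^j}+\frac1{b_j}\sum_{i=1}^{b_j}\bigl(g(x_t,\xi_{t,i})-g(x_{t-2^j},\xi_{t,i})\bigr).
$$

Return a uniformly random point among $x_0,\dots,x_{N-1}$. This method satisfies both Definition 1 and Definition 2.

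**Theorem 4.** *Under (2), the method uses at most $4000\,L\Delta\sigma^2/(\varepsilon_1^2\varepsilon_2^2)$ evaluations. It satisfies $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon_2^2$ under Assumptions 1 and 2, and $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon_1^2$ if Assumption 3 also holds.*

**Core of the analysis.** Each $d_t$ contains at most one difference from each level. The first term of $b_j$ makes the variances summable for an arbitrary oracle. Under average smoothness, the second term lets the descent inequality absorb them. The costs of the two terms decay geometrically from opposite ends of the hierarchy, so no logarithm appears.

**Corollary 5.** *Assume (2) and $\varepsilon_1\le\sqrt{L\Delta}/260$. In each of the two classes, the least budget that permits both $\mathcal E_{\rm AS}\le\varepsilon_1$ and $\mathcal E_{\rm BV}\le\varepsilon_2$ is, up to universal constants,*

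$$
\Theta\!\left(\frac{L\Delta\sigma^2}{\varepsilon_1^2\,\varepsilon_2^2}\right).
$$

**Remark.** At $\varepsilon_2=\varepsilon_1$, this is the SGD complexity $L\Delta\sigma^2\varepsilon_1^{-4}$. At $\varepsilon_2^2=\sigma\varepsilon_1L/\mathcal L$, it is the variance-reduced complexity $\mathcal L\Delta\sigma\varepsilon_1^{-3}$. For $1/4\le\alpha\le1/3$ and large $T$, suitable multiples of $T^{-\alpha}$ and $T^{\alpha-1/2}$ satisfy (2) and give the rates in Table 1.

### 5.2 One Comparison Removes the Trade-off

Some restriction on the method is necessary, as the validation step of Ghadimi & Lan (2013) shows. Run the two nonconvex STORM schedules of Jiang et al. (2026a) to obtain $x^{(1)}$ and $x^{(2)}$. Average $T$ fresh gradients at each point, and return the point whose average has smaller norm. If $e^{(1)},e^{(2)}$ are the errors of these averages, then

$$
\|\nabla F(\hat x)\|\le\min_k\|\nabla F(x^{(k)})\|+\|e^{(1)}\|+\|e^{(2)}\|.
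$$

The last two terms have total expectation at most $2\sigma/\sqrt T$. Both optimal rates therefore hold with $O(T)$ evaluations. By Theorem 1, this single data-dependent decision gives a polynomial improvement over every fixed linear schedule.

## 6 Conclusion

The rates $T^{-1/3}$ and $T^{-1/4}$ cannot come from one deterministic choice of STORM's parameters, or from any fixed linear schedule. For $1/4\le\alpha\le1/3$, the best exponent compatible with $\alpha$ is exactly $1/2-\alpha$. The same is true of random estimator schedules with stepsizes at most $1/L$. Our proofs do not cover schedules that are both random and unrestricted in their coefficients, and that case remains open.

## Appendix A. Proof of Theorem 1

Both lower bounds use the step function

$$
\phi(s)=\begin{cases}0,&s\le0,\\2s^2,&0\le s\le1/2,\\1-2(1-s)^2,&1/2\le s\le1,\\1,&s\ge1.\end{cases}
$$

It satisfies $0\le\phi'\le2$, and $|\phi''|\le4$ almost everywhere. All objectives below have locally Lipschitz gradients, so an almost-everywhere Hessian bound proves smoothness.

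### A.1 The objective

Define $\psi:\mathbb R\to\mathbb R$ by $\psi(1)=0$ and

$$
\psi'(s)=\begin{cases}-|s|,&s\le1/2,\\s-1,&s\ge1/2.\end{cases}
$$

Then $\psi$ is nonnegative and $1$-smooth, $\psi\le1/4$ on $[0,1]$, and $|\psi'(s)|=\operatorname{dist}(s,\{0,1\})$.

Consider the following affine subspaces of $\mathbb R^N$:

$$
C_j=\{u:u_1=\dots=u_{j-1}=1,\ u_j=0\}\quad(1\le j\le N),\qquad C_{N+1}=\{(1,\dots,1)\}.
$$

Every vertex of $[0,1]^N$ lies in exactly one of them. Put

$$
r_j(u)=\operatorname{dist}(u,C_j),\qquad\chi_j(u)=\phi\bigl(2-4r_j(u)\bigr).
$$

Thus $\chi_j=1$ where $r_j\le1/4$, and $\chi_j=0$ where $r_j\ge1/2$. The cells $\{r_j<1/2\}$ are disjoint: for $j<k$, cell $j$ requires $u_j<1/2$ and cell $k$ requires $u_j>1/2$. In particular, $\sum_j\chi_j\le1$.

With $\gamma=1/65$, define on $\mathbb R^N\times\mathbb R^{N+1}\times\mathbb R$

$$
H(u,v,y)=\sum_{i=1}^N\psi(u_i)+\frac12\|v\|^2+\frac12y^2-\gamma\sum_{j=1}^{N+1}\chi_j(u)\sin v_j .
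$$

**Lemma 6.** *The function $H$ has the following properties.*

1. *It is $2$-smooth, and $H(\theta,0,0)-\inf H\le N/2$ for every $\theta\in[0,1]^N$.*
2. *If $u_i\in\{0,1\}$, then $\partial_{u_i}H(u,v,y)=0$.*
3. *If $\|\nabla H(u,v,y)\|\le\gamma/2$, then $\chi_J(u)=1$ for a unique $J$, and $v_J\ge\gamma/3$.*

*Proof.* (1) Where $r_j>0$, the vector $\nabla r_j$ has unit length, and $\nabla^2r_j$ has norm at most $1/r_j$ and annihilates $\nabla r_j$. Since $\chi_j$ varies only where $r_j\ge1/4$,

$$
\|\nabla\chi_j\|\le8,\qquad\|\nabla^2\chi_j\|\le\max\{64,32\}=64 .
$$

The second derivative of $\chi_j(u)\sin v_j$ in a direction $(u',v')$ is therefore at most, in absolute value,

$$
(8\|u'\|+|v'_j|)^2\le65(\|u'\|^2+\|v'\|^2).
$$

The cells are disjoint, so the same bound holds almost everywhere for the sum over $j$. The other terms of $H$ are together $1$-smooth, and hence $H$ is $2$-smooth. Finally, $H(\theta,0,0)\le N/4$ and $H\ge-\gamma$.

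(2) We have $\psi'(u_i)=0$. If $C_j$ leaves coordinate $i$ free or prescribes the value $u_i$, then $\partial_i(r_j^2)=0$. Otherwise $r_j\ge1$. In each case $\partial_i\chi_j=0$.

(3) At most one $\nabla\chi_j(u)$ is nonzero, so

$$
\operatorname{dist}(u,\{0,1\}^N)=\bigl\|(\psi'(u_i))_i\bigr\|\le\gamma/2+8\gamma<1/4 .
$$

The nearest vertex lies in some $C_J$, and then $\chi_J(u)=1$. It follows that $|v_J-\gamma\cos v_J|\le\gamma/2$. Hence $|v_J|\le3\gamma/2$ and $\cos v_J\ge5/6$, which gives $v_J\ge\gamma/3$. ∎

### A.2 The initial point

For $\ell>0$, let $F_\ell(x)=\frac{L\ell^2}2H(x/\ell)$, which is $L$-smooth. Run the method with exact gradients from $x_0=\ell(\theta,0,0)$. Write

$$
x_t=\ell(u_t,v_t,y_t),\qquad\hat x=\ell(\hat u,\hat v,\hat y).
$$

In these coordinates, the run is that of Definition 1 on $H$, with coefficients $\frac L2h_{t,s}$ and $\frac L2c_s$. It does not depend on $\ell$. Its queries are deterministic, and its output is random only through $c$.

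**Lemma 7.** *There is $\theta\in[0,1]^N$ such that $\mathbb E\,\chi_j(\hat u)\le1/N$ for all $1\le j\le N+1$.*

*Proof.* For each $c$, the output is continuous in $\theta$. By dominated convergence, so is $m_j(\theta)=\mathbb E\,\chi_j(\hat u)$. Lemma 6(2) and induction over the queries give

$$
\theta_i\in\{0,1\}\quad\Longrightarrow\quad\hat u_i=\theta_i\ \text{ for every }c.\tag{3}
$$

Let $\Pi$ be the projection onto $[0,1]$. Brouwer's theorem states that every continuous self-map of $[0,1]^N$ has a fixed point. Hence some $\theta$ satisfies

$$
\theta_j=\Pi\bigl(\theta_j+m_j(\theta)-1/N\bigr),\qquad1\le j\le N .
$$

If $\theta_j=1$, then (3) gives $m_j=0$, contradicting this equation. If $0<\theta_j<1$, then $m_j=1/N$. If $\theta_j=0$, then $m_j\le1/N$.

It remains to bound $m_{N+1}$. If some $\theta_j$ is zero, then $m_{N+1}=0$ by (3). Otherwise $\sum_{j\le N}m_j=1$, and $\sum_j\chi_j\le1$ again gives $m_{N+1}=0$. ∎

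### A.3 Proof of the theorem

Fix $\theta$ from Lemma 7. Let $\mathcal G$ be the event that $\|\nabla H(\hat u,\hat v,\hat y)\|\le\gamma/2$ in the exact run. This event depends only on $c$.

*The exact run is usually accurate.* Take $\ell=2\sqrt{\Delta/(LN)}$. By Lemma 6(1), $F_\ell$ satisfies Assumption 1, and $\nabla F_\ell(x)=\sqrt{L\Delta/N}\,\nabla H(x/\ell)$. The hypothesis gives

$$
\mathbb E\|\nabla H(\hat u,\hat v,\hat y)\|\le1/260=\gamma/4 .
$$

Markov's inequality yields $\Pr(\mathcal G)\ge1/2$.

*The cell of the output contains few queries.* On $\mathcal G$, let $J$ be the index from Lemma 6(3). Let $n_j$ count the indices $1\le s\le T$ with $\chi_j(u_s)\ne0$. These counts are deterministic and sum to at most $T$. Therefore

$$
\mathbb E[\mathbf 1_{\mathcal G}\,n_J]\le\sum_jn_j\,\mathbb E\,\chi_j(\hat u)\le T/N.\tag{4}
$$

*These queries have constant influence.* For $f\in\mathbb R^T$, consider the scalar recursion

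$$
z_t=-\frac L2\sum_{s<t}h_{t,s}(z_s-f_s),\qquad\hat z=-\frac L2\sum_sc_s(z_s-f_s).\tag{5}
$$

It is linear in $f$. Hence $\hat z=\sum_s\omega_sf_s$, where $\omega$ depends only on $L$, $h$, and $c$.

Put $f_{j,s}=\chi_j(u_s)\cos v_{s,j}$. Since $\partial_{v_j}H=v_j-\gamma\chi_j(u)\cos v_j$, the coordinate $v_j$ follows (5) with input $(\gamma f_{j,s})_s$. Lemma 6(3) now gives

$$
\sum_s\omega_sf_{J,s}=\hat v_J/\gamma\ge1/3\qquad\text{on }\mathcal G.\tag{6}
$$

In particular, $n_J\ge1$ on $\mathcal G$.

*The noisy run.* Let a sample $\xi=(\xi^1,\dots,\xi^{N+1})$ consist of independent uniform signs. For $x=\ell(u,v,y)$, set

$$
\zeta(x,\xi)=\sigma\sum_j\xi^j\chi_j(u)\cos v_j,\qquad g(x,\xi)=\nabla F_\ell(x)-\zeta(x,\xi)\,e,\tag{7}
$$

where $e$ is the last coordinate vector. The noise has mean zero and $|\zeta|\le\sigma$, so Assumption 2 holds.

The $u$ and $v$ components of the oracle are exact and do not involve $y$. These coordinates therefore follow the exact run. The quantity $z_t=\langle e,\nabla F_\ell(x_t)\rangle=\frac L2\langle e,x_t\rangle$ follows (5) with input $\sigma\sum_j\xi_{i_s}^jf_{j,s}$. Consequently,

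$$
\langle e,\nabla F_\ell(\hat x)\rangle=\sigma\sum_{i,j}\xi_i^jW_{i,j},\qquad W_{i,j}=\sum_{s:\,i_s=i}\omega_sf_{j,s}.
$$

Condition on $c$ and the labels. On $\mathcal G$, at most $n_J$ of the numbers $W_{i,J}$ are nonzero, and their sum is at least $1/3$ by (6). Cauchy–Schwarz gives $\sum_{i,j}W_{i,j}^2\ge1/(9n_J)$.

A weighted sum $S$ of independent signs satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. Combining this with Hölder's inequality $\mathbb ES^2\le(\mathbb E|S|)^{2/3}(\mathbb ES^4)^{1/3}$ gives $\mathbb E|S|\ge\sqrt{\mathbb ES^2/3}$. Hence

$$
\mathbb E\bigl|\langle e,\nabla F_\ell(\hat x)\rangle\bigr|\ge\frac{\sigma}{3\sqrt3}\,\mathbb E\bigl[\mathbf 1_{\mathcal G}\,n_J^{-1/2}\bigr]\ge\frac{\sigma}{3\sqrt3}\,\frac{\Pr(\mathcal G)^{3/2}}{\sqrt{\mathbb E[\mathbf 1_{\mathcal G}\,n_J]}}\ge\frac\sigma{15}\sqrt{\frac NT}.\tag{8}
$$

The second inequality is Jensen's inequality conditional on $\mathcal G$. The third uses (4), $\Pr(\mathcal G)\ge1/2$, and $6\sqrt6<15$. ∎

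## Appendix B. Proof of Corollary 2

The objects $\theta,\mathcal G,\omega,n_j$ above do not depend on $\ell$. Thus (8) holds for every $\ell>0$, and it scales linearly with the noise amplitude.

Put $D=\nabla F_\ell-\nabla Q$. Its last component is zero. Since $|\psi'(s)-s|\le1$,

$$
\|D(x)\|\le\frac{L\ell}2\bigl(\sqrt N+\gamma\sqrt{65}\bigr)\qquad\text{for all }x .
$$

Extend each sample by an independent Bernoulli variable $\beta$ with mean $p=1/(2T)$, and use the oracle

$$
g(x,(\xi,\beta))=\nabla Q(x)+(1-\beta/p)D(x)-\tfrac12\zeta(x,\xi)\,e .
$$

It is unbiased for $\nabla Q$, with variance at most $\sup\|D\|^2/p+\sigma^2/4$. Choose $\ell$ so small that this is at most $\sigma^2$ and $x_0=\ell(\theta,0,0)$ has norm at most $R$.

Given $c$ and the labels, all samples used have $\beta=0$ with probability at least $1/2$, independently of the signs. On that event, the run coincides with the run under (7) with half the noise amplitude. The last components of $\nabla Q$ and $\nabla F_\ell$ agree, so (8) gives

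$$
\mathbb E\|\nabla Q(\hat x)\|\ge\frac\sigma{60}\sqrt{\frac NT}.
$$

Since $Q=\|\nabla Q\|^2/L$, Jensen's inequality completes the proof. ∎

## Appendix C. Proof of Theorem 3

Condition (1) has the following consequence in each coordinate.

> **(C)** If, for every $s\le t$, all evaluated pairs $(s,i)$ return the same value $G_s$ in that coordinate, then that coordinate of $d_t$ equals $G_t$.

It also requires an evaluation at every $x_t$ with $t<K$, so $K\le T$. Put $\tau_t=L\sum_{s<t}\eta_s$. Its increments lie in $[0,1]$, and $\tau_K\le T$.

*The total stepsize is large.* For an integer $M\ge1$, let $\delta_M=\frac12\sqrt{L\Delta/M}$. Define $P_M:\mathbb R\to\mathbb R$ by $\inf P_M=0$ and

$$
P_M'(u)=-\delta_M\min\bigl\{1,\;(2M+1-Lu/\delta_M)_+\bigr\}.
$$

This function is $L$-smooth, and $P_M(0)=(2M+\frac12)\delta_M^2/L\le\Delta$. With exact gradients and $u_0=0$, property (C) shows that $u_t$ is nondecreasing and

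$$
Lu_t/\delta_M=\tau_t\ \text{ if }\tau_t\le2M,\qquad Lu_t/\delta_M>2M\ \text{ otherwise}.\tag{9}
$$

Taking $M=N$ gives $\mathcal E_0\ge\delta_N\Pr(\tau_K\le2N)$. The hypothesis therefore implies $\Pr(\tau_K>2N)\ge1/2$. Since $\sum_{k\ge0}2^{-k-2}=1/2$, there is $k\ge0$ such that, with $M=4^kN$,

$$
\Pr(2M<\tau_K\le8M)\ge2^{-k-2}.\tag{10}
$$

Fix this $M$. In particular, $2M<T$.

*The objective.* Put $\rho=\sigma\sqrt{M/(8T)}$. For $z\in\mathbb R^M$ and $y\in\mathbb R$, define

$$
G(z,y)=\frac1{10}\Bigl(1-\sin\frac yM\Bigr)\sum_{j=1}^M\phi(z_j),\qquad F(u,z,y)=P_M(u)+\frac{\rho^2}L\,G\Bigl(\frac{Lz}\rho,\frac{Ly}\rho\Bigr).
$$

The $zz$, $zy$, and $yy$ blocks of $\nabla^2G$ have norms at most $8/10$, $2/(10\sqrt M)$, and $1/(10M)$. Thus $G$ is $1$-smooth and $F$ is $L$-smooth. Since $G\ge0$ and $G(0,0)=0$, Assumption 1 holds with $x_0=0$. Also,

$$
0\le\partial_{z_j}F\le2\rho/5,\qquad|\partial_yF|\le\rho/10 .
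$$

*The oracle.* Say that a point is in *stage* $j\in\{1,\dots,M\}$ if $Lu/\delta_M\in[2j-2,2j)$. Let $\xi$ be Bernoulli with mean $p=M/(4T)$. The oracle returns $\nabla F$, except that in stage $j$ its $z_j$ component is

$$
-\rho+\frac\xi p\bigl(\partial_{z_j}F+\rho\bigr).
$$

It is unbiased, and its variance is at most $(7\rho/5)^2/p\le\sigma^2$.

*Most coordinates reach their plateaus.* Condition on a schedule with $2M<\tau_K\le8M$. The $u$ component of the oracle is exact. By (9), $x_t$ is in stage $j$ exactly when $\tau_t\in[2j-2,2j)$, which is determined by the schedule.

Call stage $j$ *spoiled* if some evaluated pair $(s,i)$ has $x_s$ in stage $j$ and $\xi_i=1$. The expected number of spoiled stages is at most $pT=M/4$, even when samples are reused. With probability at least $1/2$, at most $M/2$ stages are spoiled.

Fix an unspoiled stage $j$, and apply (C) inductively to $z_j$.

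- Before stage $j$, the coordinate stays at zero because $\phi'(0)=0$.
- During stage $j$, every evaluation returns $-\rho$, so step $t$ increases $Lz_j/\rho$ by $L\eta_t$. The first value of $\tau_t$ in the stage is at most $2j-1$, and the first value after it is at least $2j$. The total increase is at least one.
- After stage $j$, the coordinate stays fixed because $\phi'=0$ on $[1,\infty)$.

The output lies beyond all stages. Thus, with conditional probability at least $1/2$,

$$
\sum_j\phi(Lz_{K,j}/\rho)\ge M/2.\tag{11}
$$

*The output lies on a slope.* The $y$ component of the oracle is exact, so (C) gives $L|y_K|/\rho\le\tau_K/10\le4M/5$. Since $\cos(4/5)>2/3$, inequality (11) implies

$$
|\partial_yF(x_K)|\ge\frac{\rho}{10M}\cdot\frac23\cdot\frac M2=\frac\rho{30}.
$$

Combining this with (10) and $M=4^kN$ gives

$$
\mathcal E_{\rm BV}\ge2^{-k-2}\cdot\frac12\cdot\frac\sigma{30}\sqrt{\frac{4^kN}{8T}}\ge\frac\sigma{700}\sqrt{\frac NT}.\qquad∎
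$$

## Appendix D. Proofs of Theorem 4 and Corollary 5

Condition (2) and the definition of $q$ give

$$
b\ge1,\qquad q\le N,\qquad\frac{\mathcal L^2q}{L^2}\le b,\qquad\frac{\sigma^2}B\le\frac{\varepsilon_1^2}4,\qquad\frac{4L\Delta}N\le\frac{\varepsilon_1^2}4.\tag{12}
$$

All sums over levels run over $0\le j<\log_2q$. We use

$$
\sum_j2^{-j/2}\le\frac72,\qquad\sum_j2^{j/2}\le\frac52\sqrt q .
$$

All second moments below are finite, by smoothness and bounded variance.

*Descent.* Put $e_t=d_t-\nabla F(x_t)$. Smoothness, $L\eta=1/2$, and the identity $2\langle\nabla F(x_t),d_t\rangle=\|\nabla F(x_t)\|^2+\|d_t\|^2-\|e_t\|^2$ give

$$
F(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|^2-\frac\eta4\|d_t\|^2+\frac\eta2\|e_t\|^2 .
$$

Summing over $t<N$ yields

$$
\sum_t\mathbb E\|\nabla F(x_t)\|^2\le4L\Delta+\sum_t\mathbb E\|e_t\|^2-\frac12\sum_t\mathbb E\|d_t\|^2.\tag{13}
$$

*The estimation error.* Let $\nu_s$ be the batch average computed at step $s$, minus its conditional mean. These vectors are martingale differences and hence orthogonal in $L^2$.

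Starting from $t$, repeatedly clear the lowest nonzero binary digit until a multiple of $q$ is reached. Let $A(t)$ be the set of indices visited, including both ends. Then $e_t=\sum_{s\in A(t)}\nu_s$, so

$$
\mathbb E\|e_t\|^2=\sum_{s\in A(t)}\mathbb E\|\nu_s\|^2 .
$$

The set $A(t)$ contains one multiple of $q$, which contributes at most $\sigma^2/B$. It contains at most one index of each level.

*Without average smoothness.* A difference of two oracle errors has second moment at most $4\sigma^2$. Therefore

$$
\mathbb E\|e_t\|^2\le\frac{\sigma^2}B+\sum_j\frac{4\sigma^2}{b_j}\le\frac{\varepsilon_1^2}4+\frac{\varepsilon_2^2}7\sum_j2^{-j/2}\le\frac{\varepsilon_1^2}4+\frac{\varepsilon_2^2}2 .
$$

By (12) and (13), $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon_1^2/2+\varepsilon_2^2/2\le\varepsilon_2^2$.

*With average smoothness.* For an index $s$ of level $j$,

$$
\mathbb E\|\nu_s\|^2\le\frac{\mathcal L^2}{b_j}\,\mathbb E\|x_s-x_{s-2^j}\|^2\le\frac{\mathcal L^2\eta^22^j}{b_j}\sum_{k=s-2^j}^{s-1}\mathbb E\|d_k\|^2 .
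$$

Such an index belongs to $A(t)$ only if $s\le t<s+2^j$. Within one level, the intervals $[s-2^j,s)$ are disjoint. Hence

$$
\sum_t\mathbb E\|e_t\|^2\le\frac{N\sigma^2}B+\mathcal L^2\eta^2\sum_j\frac{4^j}{b_j}\;\sum_t\mathbb E\|d_t\|^2 .
$$

The second term in the definition of $b_j$, together with (12), gives

$$
\mathcal L^2\eta^2\sum_j\frac{4^j}{b_j}\le\frac{\mathcal L^2}{4L^2}\cdot\frac{\sqrt q}{2b}\cdot\frac52\sqrt q\le\frac5{16}<\frac12 .
$$

The negative term in (13) absorbs this contribution. We obtain $\mathbb E\|\nabla F(\hat x)\|^2\le4L\Delta/N+\sigma^2/B\le\varepsilon_1^2$.

*The number of evaluations.* The multiples of $q$ cost at most $\lceil N/q\rceil B\le18Nb$. There are at most $N/2^j$ indices of level $j$, each costing $2b_j$. Their total cost is at most

$$
2Nb\sum_j\Bigl(29\cdot2^{-j/2}+\frac{2\cdot2^{j/2}}{\sqrt q}\Bigr)\le213Nb .
$$

Since $N\le17L\Delta/\varepsilon_1^2$, the method uses at most $231Nb\le4000\,L\Delta\sigma^2/(\varepsilon_1^2\varepsilon_2^2)$ evaluations. This proves Theorem 4. ∎

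*Proof of Corollary 5.* Theorem 4 gives the upper bound. For the lower bound, take

$$
N=\Bigl\lfloor\frac{L\Delta}{(260\,\varepsilon_1)^2}\Bigr\rfloor\ge\max\Bigl\{1,\ \frac{L\Delta}{2(260\,\varepsilon_1)^2}\Bigr\}.
$$

Since $\mathcal E_0\le\mathcal E_{\rm AS}\le\varepsilon_1$, Theorem 1 or Theorem 3 applies, according to the class. In either case $\varepsilon_2\ge\frac\sigma{700}\sqrt{N/T}$. Rearranging gives $T=\Omega\bigl(L\Delta\sigma^2/(\varepsilon_1^2\varepsilon_2^2)\bigr)$. ∎
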